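# Convergence and Universality of Leader-Driven Opinion Dynamics in Signed Social Networks With Trust/Distrust Level Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a signed social network, trust tends to weaken and distrust to strengthen as opinions move apart. This paper determines for which such laws the followers of a stubborn leader are certain to settle. The setting is the asynchronous Altafini-type model of Shi et al., with identical followers, an unweighted signed graph, and positive $C^1$ laws $f$ (trust, nonincreasing) and $g$ (distrust, nondecreasing). For self-confidence at least $1/2$, all trajectories of all networks converge if and only if $g$ is constant and $d\,f(d)$ is nondecreasing. On reciprocal networks, opinion increments always tend to zero if and only if $g$ is constant. For analytic $f$ this is also the criterion for convergence. When a criterion fails, the corresponding class of networks is universal at every sufficiently large leader opinion: by choice of the graph alone, and from an open set of initial opinions, it approximately simulates any inward-pointing vector field on a cube of fixed side and arbitrary dimension. In particular, any dependence of distrust on disagreement, however weak, permits chaos on reciprocal networks once the leader's opinion is large enough.

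## I. Introduction

In the DeGroot model [1], social agents repeatedly average the opinions of their neighbors. A central lesson of the subsequent theory is that reciprocity brings such a process to rest. If influence is mutual, opinions converge under mild bounds on the weights, however the weights vary [2], [3].

This lesson has survived two important extensions. The first is distrust, described in the Altafini model [4] by negative edges. Reciprocal signed networks without a leader converge under time-varying weights [5], [6]. The second is the presence of stubborn agents, such as opinion leaders. Chazelle and Wang [7] proved that the Hegselmann–Krause model, whose weights depend on opinion differences, still converges when such agents are added.

Shi, Cheng, Shao, Wang and Sheng [8] combined these ingredients. Their model has a leader, trust that decreases with opinion difference, distrust that increases with it, and asynchronous updates. They proved polarization on structurally balanced networks. For general networks rooted at the leader, [8, Theorem 2] asserts that every opinion converges. The argument shows that a product of sub-stochastic matrices vanishes, which confines the opinions asymptotically between the leader's opinion and its negative. It does not show that a limit exists, and Section VI gives a counterexample with three agents. The basic question about the model is therefore open: when does the discussion end, and what can happen otherwise?

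Persistent motion is known to arise from externally switched weights [6, Example 2], random gossip with stubborn agents [9], and coupled topics [10]. The closest result is due to Chazelle [11]. Averaging systems in which each agent selects its neighbors by its own decision rule can be chaotic and Turing complete, while bidirectional ones converge. There the rules are designed for the purpose. Here one pair of monotone laws is given in advance, all followers are identical, and only a static graph may be chosen.

For $C^1$ laws and the Altafini-type rule of [8], the contributions are as follows.

I) The laws that guarantee convergence on all networks are characterized, for self-confidence at least $1/2$. So are the laws that guarantee vanishing increments on all reciprocal networks, and convergence there if the trust law is analytic (Corollary 2). Reciprocity compensates for every trust law, but for no nonconstant distrust law.

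II) All remaining laws are universal at every sufficiently large leader opinion (Theorem 4). On directed networks it suffices that distrust is nonconstant over the range of differences spanned by the leader's opinion and its negative. Consequences include oscillations that no schedule with a given bound on its gaps can stop, and chaos under synchronous updates.

Realizing prescribed dynamics within a class of systems is an idea of Smale [12], developed for networks by Vakulenko and Radulescu [13], among others. Scellier and Mishra [14] approximate arbitrary functions by resistive circuits in which amplifiers are given components. The main task here is to build an amplifier out of agents who only average.

Section II collects preliminaries and Section III formulates the model. Sections IV and V treat convergence and universality. Section VI gives examples and Section VII concludes.

## II. Preliminaries

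### A. Notations and a supporting lemma

Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector. The *pivots* of a square matrix are those of Gaussian elimination in the given order, that is, the ratios of consecutive leading principal minors.

**Lemma 1** (Łojasiewicz inequality [15, Theorem 3.1]). *Let $E:\mathbb R^n\to\mathbb R$ be $C^1$ and subanalytic, with $\nabla E(x^*)=0$. There are $\nu\in(0,1)$ and $C$ such that $|E(x)-E(x^*)|^\nu\le C\|\nabla E(x)\|$ near $x^*$.*

### B. Signed social network

A *network* consists of a leader $0$, followers $1,\dots,n$, and signs $a_{ij}\in\{0,1,-1\}$ for $i\ge1$, $j\ge0$, with $a_{ii}=0$. Follower $i$ trusts $j$ if $a_{ij}=1$ and distrusts $j$ if $a_{ij}=-1$. Its neighbor set is $\mathscr N_i=\{j:a_{ij}\neq0\}$. Every follower is assumed to be reachable from the leader.

A network is *reciprocal* if $a_{ij}=a_{ji}$ for all followers $i,j$. The *directed class* is the class of all networks.

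### C. Asynchronous interaction

An *$h$-schedule* specifies which followers update at each time, in such a way that each follower updates at least once in any $h$ consecutive steps. The case $h=1$ is synchronous interaction.

## III. Model formulation

**Assumption 1.** The laws $f,g:[0,\infty)\to(0,\infty)$ are $C^1$, with $f$ nonincreasing and $g$ nondecreasing. All followers have the same self-confidence $\theta\in(0,1)$.

The leader holds the constant opinion $x_0=L$. Put $w_{ij}=f(|x_i-x_j|)$ on trust edges and $w_{ij}=g(|x_i-x_j|)$ on distrust edges. The *force* on follower $i$ and its total weight are

$$R_i(x)=\sum_{j\in\mathscr N_i}w_{ij}\,(a_{ij}x_j-x_i),\qquad W_i(x)=\sum_{j\in\mathscr N_i}w_{ij}.$$

A follower that updates at time $t$ sets

$$x_i[t+1]=x_i[t]+(1-\theta)\frac{R_i(x[t])}{W_i(x[t])},\tag{1}$$

and the others keep their opinions. This is model (3)–(4) of [8] with common laws. A *trajectory* is a solution of (1) for any $L$, any initial opinions, and any $h$-schedule with finite $h$. The quantity $\max_{i\ge0}|x_i[t]|$ is nonincreasing.

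Write $\varphi(d)=d\,f(|d|)$ for the pull of a trusted neighbor. It is odd and $C^1$, and $\varphi(d)=f(0)d+O(d^2)$ near zero.

**Definition 1.** Fix $f,g,\theta$. A class of networks is *universal at $L$* if there is an interval $I=[c-r,c+r]$, $r>0$, with the following property. Let $m,h\ge1$ and $\varepsilon>0$. Let $V:I^m\to\mathbb R^m$ be continuous and point inward, meaning that $(\xi_i-c)V_i(\xi)<0$ whenever $|\xi_i-c|=r$. Then there are a network in the class, an integer $T$, a number $\tau\in(0,\varepsilon)$ and an open set $U$ of initial follower opinions such that:

1. There is a continuous map $\iota$ from the interior of $I^m$ into $U$ whose first $m$ coordinates are the identity.
2. For every $x[0]\in U$ and every $h$-schedule, the samples $\xi^k=(x_1[kT],\dots,x_m[kT])$ remain in $I^m$ and satisfy, for all $k\ge0$ and $i\le m$,

$$\big|\xi^{k+1}_i-\xi^k_i-\tau\alpha_i^kV_i(\xi^k)\big|\le\varepsilon\tau .\tag{2}$$

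Here $\alpha_i^k\in[\alpha_*,2]$ with $\alpha_*=(1-\theta)\theta^h/h$, and $\alpha_i^k=1$ if $h=1$.

*Remark 1.* Under synchronous interaction, $m$ followers thus carry out Euler's method for $\dot\xi=V(\xi)$ forever, with an arbitrarily small error in $V$. Asynchrony changes their speeds by bounded factors. The leader's opinion and the interval $I$ do not depend on $m$, $V$, $h$ or $\varepsilon$.

## IV. Discussion on opinion convergence

The first proof uses the lifting of [5] and a comparison argument in the spirit of the partially asynchronous iterations of [16].

**Theorem 1.** *Let $\theta\ge1/2$. If $g$ is constant and $\varphi$ is nondecreasing, then every trajectory of every network converges.*

*Proof.* Replace each agent $i$ by two agents $(i,\pm1)$ with opinions $\pm x_i$, and let $(i,s)$ listen to $(j,sa_{ij})$. Since $g$ is constant, this gives an unsigned system of the form (1) with two frozen agents. Each edge has a nonincreasing weight function and a nondecreasing pull. We prove convergence for all such systems, with any set of frozen agents, by induction on the number of mobile agents. With no mobile agents there is nothing to prove.

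For any of these weight functions, again written $f$, and $d'\ne d$,

$$0\le\frac{\varphi(d)-\varphi(d')}{d-d'}<2f(|d|).\tag{3}$$

Indeed, monotonicity of $f$ bounds the quotient by $f(|d|)$ unless $dd'<0$ and $|d'|<|d|$. In that case it is at most $2\varphi(|d|)/(|d|+|d'|)<2f(|d|)$.

Let agent $i$ update from the state $y$ to the opinion $y_i'$. Let $R_i(z;y)$ be its force when $y_i$ is replaced by $z$. Summing (3) over neighbors and using $2(1-\theta)\le1$ gives

$$y_i'-z\le(1-\theta)\frac{R_i(z;y)}{W_i(y)}\quad\text{for }z\ge y_i,\tag{4}$$

with strict inequality if $z>y_i$. The reverse inequality holds for $z\le y_i$. Also, $R_i$ is nondecreasing in the other agents' opinions and is unchanged by a common translation.

Let $\underline y$ and $\overline y$ be the componentwise lower and upper limits of a trajectory. By compactness, any sequence of time shifts tending to infinity has a subsequence converging to a two-sided *limit trajectory* $u[t]$. It follows an $h$-schedule and satisfies $\underline y\le u[t]\le\overline y$.

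For mobile $i$, choose a limit trajectory in which $i$ updates at time $0$ and $u_i[1]=\underline y_i$. The reverse of (4) gives $R_i(\underline y)\le R_i(\underline y_i;u[0])\le0$.

Suppose that $D=\max_j(\overline y_j-\underline y_j)$ is positive and is attained at $i$. Put $z=\underline y+D\mathbf 1$. Then $z\ge\overline y$, $z_i=\overline y_i$ and $R_i(z)\le0$. Choose a limit trajectory with $u_i[0]=z_i$. By (4), $u_i[t]<z_i$ implies $u_i[t+1]<z_i$, so $u_i[t]=z_i$ for all $t\le0$. Shifting toward $-\infty$ yields a limit trajectory along which $u_i$ is constant.

This trajectory also solves the system with $i$ frozen. By induction it converges to a point $y^*$. Every mobile agent, including $i$, updates infinitely often, so all their forces vanish at $y^*$. Applying (4) and its reverse with $z=y_j^*\pm\|y[t]-y^*\|_\infty$ shows that $\|y[t]-y^*\|_\infty$ is nonincreasing. Since $y^*$ is a limit point of $y[t]$, the trajectory converges, contradicting $D>0$. ∎

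On reciprocal networks the condition on $\varphi$ is unnecessary. The proof adapts the familiar energy method for bounded confidence models [17] and the descent argument of [18].

**Theorem 2.** *If $g$ is constant, every trajectory of every reciprocal network satisfies $\sum_t\|x[t+1]-x[t]\|^2<\infty$, and its limit points are equilibria. If moreover $f$ is real analytic on $[0,\infty)$, the trajectory converges.*

*Proof.* Put $\Phi(d)=\int_0^d\varphi$. Summing over unordered edges, define

$$E(x)=\sum_{\text{trust}}\Phi(x_i-x_j)+\frac g2\sum_{\text{distrust}}(x_i+x_j)^2 .$$

Then $\nabla E=-R$. Concavity of $s\mapsto\Phi(\sqrt s)$ gives $\Phi(d+\delta)\le\Phi(d)+f(|d|)(d\delta+\delta^2/2)$. Hence the increment $\Delta$ of one step satisfies

$$E(x+\Delta)-E(x)\le-\sum_iR_i\Delta_i+\sum_iW_i\Delta_i^2=-\frac{\theta}{1-\theta}\sum_iW_i\Delta_i^2 .$$

This proves square summability. Let $D_k$ be the length of the path between times $kh$ and $(k+1)h$. Every follower updates in this interval and $R$ is locally Lipschitz, so $\|R(x[kh])\|=O(D_k)$. Thus all limit points are equilibria.

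If $f$ is analytic, $E$ is $C^1$ and semianalytic. Put $e_k=E(x[kh])-\lim_tE(x[t])$. Lemma 1 and compactness of the limit set give $e_k^\nu=O(D_k)$ for some $\nu<1$. Also $D_k^2=O(e_k-e_{k+1})$. Therefore $D_k=O(e_k^{1-\nu}-e_{k+1}^{1-\nu})$, and the trajectory has finite length. ∎

The next theorem shows that a large leader opinion cannot be dispensed with in the reciprocal case of Section V. Its conditions on the laws hold for all small $L$.

**Theorem 3.** *Let $\theta\ge1/2$, $L>0$ and $\lambda=\max_{[0,2L]}g'$. Suppose that $\varphi'>0$ on $[0,2L]$, $f(0)<2f(2L)$ and $2L\lambda<g(0)$. Then on every reciprocal network, every trajectory starting in $[-L,L]^n$ converges.*

*Proof.* On $[-L,L]^2$, the difference quotients of $g(|x-y|)(x+y)$ in either variable lie in $[g(0)-2L\lambda,\,g(0)+2L\lambda]$, because $|x-y|+|x+y|\le2L$. Those of $\varphi$ lie between a positive constant and $f(0)$. Thus each quotient, divided by the current weight of its edge, lies in a fixed compact subinterval of $(0,2)$.

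Expanding the change of each edge force in these quotients gives $|R(x[t+1])|\le M[t]\,|R(x[t])|$ componentwise. Column $j$ of $M[t]$ is the $j$th unit vector if $j$ is idle. Otherwise it has an entry $(1-\theta)q_{ij}/W_j$ for each neighboring follower $i$, where $q_{ij}$ is the corresponding quotient, and diagonal entry $1-(1-\theta)\sum_{i\in\mathscr N_j}q_{ij}/W_j$.

So $M[t]$ is column sub-stochastic. Its positive entries, and the deficit of the column of an updating neighbor of the leader, are at least some fixed $\delta>0$. Following a path to the leader shows that a product of $nh$ consecutive matrices has column sums at most $1-\delta^{nh}$. The forces, and hence the increments, decay geometrically. ∎

## V. Discussion on universality

**Theorem 4.** *Under Assumption 1, the following hold.*

*(i) If $g$ is not constant, there is $L_0$ such that reciprocal networks are universal at every $L\ge L_0$.*

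*(ii) If $L>0$ and $g$ is not constant on $[0,2L]$, directed networks are universal at $L$.*

*(iii) If $L>0$ and $\varphi$ is not nondecreasing on $[0,L]$, directed networks are universal at $L$.*

We first study which forces a network can exert on a few selected agents. We then show that one amplifier and one nonlinearity generate all forces, and convert forces into dynamics. Until Section V-D, both $L>0$ and the class (reciprocal or directed) are fixed.

### A. Realizable force fields

**Definition 2.** A *gadget* on a compact set $Q\subset\mathbb R^m$ is a network of the class whose followers are divided into *ports* $1,\dots,m$ and *auxiliaries* $m+1,\dots,n$. Ports are adjacent only to auxiliaries, and each auxiliary is adjacent to at most one port. Each auxiliary $k$ has a Lipschitz *center* $\zeta_k(x_1,\dots,x_{k-1})$ and a *width* $\eta_k>0$. On the *tube*

$$\mathcal T=\{x:(x_1,\dots,x_m)\in Q,\ |x_k-\zeta_k|\le\eta_k\text{ for all }k>m\}$$

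it is required that

$$(x_k-\zeta_k)R_k(x)<0\quad\text{whenever }|x_k-\zeta_k|=\eta_k.\tag{5}$$

A continuous field $V$ is *realizable* on an open set $\Omega\subset\mathbb R^m$ if, for every compact $Q\subset\Omega$ and $\varepsilon>0$, there are a gadget on $Q$ and a scale $K>0$ with $|R_i/K-V_i|<\varepsilon$ on $\mathcal T$ for all $i\le m$.

Centers matter only on compact sets, and are extended from there as Lipschitz functions.

**Lemma 2.**

*(a) The edge fields*

$$\big(\varphi(x_2-x_1),\varphi(x_1-x_2)\big),\qquad-g(|x_1-x_2|)(x_1+x_2)\,(1,1),\qquad\varphi(L-x_1)$$

*are realizable. In the directed class, so are the first two with their first component replaced by zero.*

*(b) Realizability is preserved by nonnegative linear combinations, locally uniform limits, adding ports with zero force, and merging two ports (their opinions are identified and their forces added).*

*(c) (Elimination.) Let $P(x,z)$ be realizable near the graph of a continuous function $z=\zeta(x)$. Suppose that there the force on the port $z$ has the sign of $\zeta(x)-z$. Then the forces on the other ports, evaluated at $z=\zeta(x)$, form a realizable field.*

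*(d) The conclusion of (c) also holds for a vector $z$ if $P$ is $C^1$, the forces on $z$ vanish on the graph, and their Jacobian with respect to $z$ has negative pivots there.*

*Proof.* It suffices to build gadgets in which each auxiliary is reachable from a port or from the leader. Indeed, take many copies sharing the ports and the leader, which makes $K$ as large as desired. Then connect each port to the leader through one new auxiliary, using trust edges. This auxiliary satisfies (5) with center $0$ and a large width, and its bounded force is negligible compared with $K$. The same construction adds ports with zero force.

(a) Let $F$ be the edge field. Place the edge between two auxiliaries $u_1,u_2$, and join $u_i$ to port $i$ by $M$ reciprocal trust paths of length two. Give $u_i$ the center $x_i+2F_i(x)/(Mf(0))$ and the width $2\varepsilon/(Mf(0))$. Give each midpoint the center $(x_i+u_i)/2$ and the width $M^{-2}$. On the tube,

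$$u_i=x_i+\frac{2(F_i(x)+e_i)}{Mf(0)},\qquad|e_i|\le\varepsilon .$$

Port $i$ feels the force $F_i(x)+e_i+O(1/M)$, and $u_i$ feels $-e_i+O(1/M)$. A midpoint $z$ feels $\varphi(x_i-z)+\varphi(u_i-z)$, which vanishes at its center and is strictly decreasing in $z$ for large $M$. So (5) holds for large $M$, with error below $2\varepsilon$. For the leader's edge use $u_1$ only.

(b) Superpose copies of the gadgets, sharing ports and leader, in numbers that approximate the desired ratio. Limits are immediate from the definition. Merging creates no loops or multiple edges, by the adjacency conditions in Definition 2.

(c) Given $Q$ and $\varepsilon$, choose $\eta$ so small that the hypothesis holds on the strip $x\in Q$, $|z-\zeta(x)|\le2\eta$, and that $P$ differs there from its value on the graph by less than $\varepsilon/2$. Choose a Lipschitz $\zeta'$ within $\eta/2$ of $\zeta$ on $Q$. On the faces $z=\zeta'\pm\eta$, the force on $z$ points inward and is bounded away from zero. Take a sufficiently accurate gadget for $P$ on the strip, and declare $z$ its first auxiliary, with center $\zeta'$ and width $\eta$.

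(d) Eliminate the coordinates of $z$ in order, using (c) and the implicit function theorem. Each step replaces the Jacobian by its Schur complement. ∎

**Lemma 3.** *Let $B=[0,L]$ in the reciprocal class and $B=[-L,L]$ in the directed class. The linear link $(x_2-x_1,x_1-x_2)$ and the anchors $b-x_1$, $b\in B$, are realizable. In the directed class, so are $(0,\pm x_1-x_2)$. Fixing one port of a realizable $C^1$ field at a value $b\in B$ gives a realizable field on the other ports.*

*Proof.* Choose $d_*>0$ with $\varphi'>0$ on $(-d_*,d_*)$, and put $\varphi_k(d)=\varphi(2^{-k}d)$. The trust field with $\varphi_k$ in place of $\varphi$ is realizable for $|x_1-x_2|<2^kd_*$. To pass from $k$ to $k+1$, connect two such fields in series and eliminate the midpoint. Since $2^k\varphi_k(d)\to f(0)d$, the link is realizable. Taking the first of the two fields from the leader, or one-way, gives $L-x_1$ and $(0,x_1-x_2)$ in the same manner.

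Merging the ends of a distrust edge gives $-4g(0)x_1$. This yields all anchors in $[0,L]$. To fix a port $z$ at the value $b$ of an anchor, add $M(b-z)$, eliminate $z=b+O(1/M)$, and let $M\to\infty$.

In the directed class, let $z$ distrust $x_1$ one-way, let $x_2$ feel $z-x_2$, and eliminate $z=-x_1$. This gives $(0,-x_1-x_2)$. Fixing $x_1$ in $[0,L]$ gives the remaining anchors. ∎

### B. One amplifier suffices

Part I of the next proof applies Black's principle of negative feedback [19]. Part II extracts squares from a nonlinearity, as in [20], [21].

**Lemma 4.** *Suppose that $c\in[0,L)$ satisfies the following conditions.*

*(A1) Some $C^1$ field $P=(P_1,P_2)$ is realizable near $(c,c)$ and vanishes at that point, where its Jacobian differs from $A=\begin{pmatrix}0&0\\-4&-1\end{pmatrix}$ by less than $1/100$ in each entry.*

*(A2) Every neighborhood of $c$ contains an open interval on which some non-affine $C^1$ field with one port is realizable.*

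*Then there is $r>0$ such that, for every $m$, every continuous field on $\mathbb R^m$ is realizable on $(c-2r,c+2r)^m$.*

*Proof.* Measure all opinions from $c$.

*Part I: Exact linear amplifiers.* Near the origin, solve $q=P_2(u,v)$ for $u$, and define $S(v,q)=(u,-2P_1(u,v))$. The rows of $DS(0)$ have absolute sums at most $2.01/3.99$ and $0.04$. Choose $\rho>0$ so that on $[-\rho,\rho]^2$ the bound of (A1) holds and $S$ is a $2/3$-contraction in the maximum norm. Put $J=(-\rho/4,\rho/4)$. We claim that

$$(0,\,-\lambda y-z)\ \text{ is realizable for }(y,z)\in J^2,\qquad\lambda=1,2.\tag{6}$$

Let $\ell$ be large and odd, and take ports $y,z,u_0,\dots,u_\ell$. Put the field $2^{j-1}P$ on $(u_{j-1},u_j)$ for $1\le j\le\ell$. Add links of strength $\lambda$ on $(y,u_0)$, strength $1$ on $(u_0,u_\ell)$, and strength $2^{\ell-1}$ on $(u_\ell,z)$. Up to positive factors, the forces on the $u_j$ are

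$$\begin{aligned}
F_0&=P_1(u_0,u_1)+\lambda(y-u_0)+u_\ell-u_0,\\
F_j&=P_2(u_{j-1},u_j)+2P_1(u_j,u_{j+1}),\qquad0<j<\ell,\\
F_\ell&=P_2(u_{\ell-1},u_\ell)+z-u_\ell+2^{1-\ell}(u_0-u_\ell).
\end{aligned}$$

Given $(u_\ell,q_\ell)\in[-\rho,\rho]^2$, define $(u_{j-1},q_{j-1})=S(u_j,q_j)$ recursively. Then $F_j=0$ for $0<j<\ell$. The remaining two equations read

$$\begin{aligned}
u_\ell&=-\lambda y+(\lambda+1)u_0+q_0/2,\\
q_\ell&=-\lambda y-z+(\lambda+1)u_0+q_0/2-2^{1-\ell}(u_0-u_\ell).
\end{aligned}\tag{7}$$

The right side is $(-\lambda y,-\lambda y-z)$, of norm below $3\rho/4$, plus a function of $(u_\ell,q_\ell)$ that vanishes at zero and has Lipschitz constant $O((2/3)^\ell)$. By the contraction principle, (7) has a solution continuous in $(y,z)$, and $u_\ell\to-\lambda y$ uniformly as $\ell\to\infty$.

We check the pivots of $\partial F/\partial u$ at this solution. Deform each matrix $DP(u_{j-1},u_j)$ linearly to $A$. Throughout the deformation, the leading $\ell\times\ell$ block is tridiagonal. Its diagonal entries are at most $-0.97$, and its products of opposite off-diagonal entries have modulus at most $0.09$. By induction its pivots are below $-1/2$.

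The full matrix also stays nonsingular. A null vector would solve the linearization of (7) with $y=z=0$, which is again a contraction. Hence the last pivot keeps its sign. At the end of the deformation it equals

$$\frac{(-4)^\ell+2^{1-\ell}}{\lambda+1}-2-2^{1-\ell}<0 .$$

By Lemma 2(d), the field $\big(\lambda(u_0-y),\,2^{\ell-1}(u_\ell-z)\big)$ is realizable. Dividing by $2^{\ell-1}$ and letting $\ell\to\infty$ proves (6).

*Part II: All functions.* Call a continuous $H:\Omega\to J$ *available* if $(0,\dots,0,H(\xi)-z)$ is realizable on $\Omega\times J$. Availability is preserved by convex combinations and by uniform limits with values in $J$. It is preserved by composition, on eliminating the intermediate port. Small nonnegative constants are available by Lemma 3. By (6), the functions $\pm y$ are available on $J$, and $2y$ is available on $J/2$.

By (A2), some non-affine $C^1$ field $\psi$ is realizable on a subinterval of $J$. After shrinking this interval slightly, $Y(u)=u-\delta\psi(u)$ is increasing with values in $J$ for small $\delta>0$. Let $u$ feel $y-u+\delta\psi(u)$, let $z$ feel $u-z$, and eliminate $u$. Then $\sigma=Y^{-1}$ is available and non-affine on an open subinterval of $J$.

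Put $r=\rho/16$ and $\Omega=(-2r,2r)^m$. Let $\mathcal A$ be the set of $H\in C(\overline\Omega)$ having a positive multiple that is available on $\Omega$. This is a vector space containing the affine functions. By repeated doubling, every $H\in\mathcal A$ with $\|H\|_\infty<\rho/4$ is itself available. Consequently $\mathcal A$ is uniformly closed.

Choose a mollification $\tilde\sigma$ of $\sigma$, defined on a smaller interval, and a point $s$ with $\tilde\sigma''(s)\ne0$. For $H\in\mathcal A$ and small $\delta$, the functions $\tilde\sigma(s\pm\delta H)$ are uniform limits of convex combinations of available functions, so they lie in $\mathcal A$. Hence so does

$$\lim_{\delta\to0}\frac{\tilde\sigma(s+\delta H)-2\tilde\sigma(s)+\tilde\sigma(s-\delta H)}{\delta^2}=\tilde\sigma''(s)H^2 .$$

By polarization $\mathcal A$ is an algebra, and the Stone–Weierstrass theorem gives $\mathcal A=C(\overline\Omega)$.

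For a continuous field $V$, the function $\xi_i+\delta V_i(\xi)$ is therefore available for small $\delta>0$. Merging its output port with port $i$ gives the force $\delta V_i$ on port $i$ and zero on the others. Summing over $i$ finishes the proof. ∎

### C. From forces to dynamics

To stay in its tube, a gadget needs widely separated time scales. Identical agents acquire them when they are given different numbers of trusted companions.

**Lemma 5.** *Under (A1) and (A2), the class is universal at $L$.*

*Proof.* Take $r$ from Lemma 4 and $I=[c-r,c+r]$. Let $V,h,\varepsilon$ be as in Definition 1, and extend $V$ continuously to $\mathbb R^m$. Choose a gadget for $V$ on $I^m$, with scale $K$ and error below $\varepsilon/4$. Take the error so small that (5) also holds for the ports, with $\zeta_i=c$ and $\eta_i=r$.

Write $y$ for the opinions of the gadget's followers and $R_k,W_k$ for their forces and weights within the gadget. Put $e_k=(y_k-\zeta_k)/\eta_k$. By compactness there are $\gamma\in(0,1/2)$ and $G\ge1$ such that, on $\mathcal T$,

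$$|R_k|\le G,\qquad\operatorname{sgn}(e_k)R_k\le-\gamma\ \text{ if }|e_k|\ge1-\gamma.\tag{8}$$

Let $\Lambda\ge1$ be a Lipschitz constant of all centers in the maximum norm. Choose positive integers $\mu_k$ with $\mu_1=\dots=\mu_m$ and

$$\mu_{k-1}/\mu_k>6\Lambda G/(\alpha_*\gamma),\qquad k>m.\tag{9}$$

Attach $N\mu_k$ new leaves to follower $k$ by reciprocal trust edges, making $k$ the hub of a star. Let $U$ be the open set on which all $|e_k|<1$ and the opinions within each star differ by less than $1/N$. Placing each auxiliary at its center and each leaf at its hub defines $\iota$. Below, the constants in $O(\cdot)$ do not depend on $N$, $T$, $t$, the schedule, or $x[0]\in U$.

*Part I: Motion of one star.* The opinion vector $X$ of star $k$ obeys

$$X[t+1]=\Pi[t]X[t]+b[t]\,\mathbf e_{\rm hub}.$$

Here $\Pi[t]$ is row-stochastic with diagonal at least $\theta$. An updating leaf puts weight $1-\theta$ on the hub. If $F$ is the total trust weight of the leaves, an updating hub puts total weight $(1-\theta)F/(F+W_k)$ on them, and $b[t]=(1-\theta)R_k/(F+W_k)$. When the hub is idle, $b[t]=0$. Opinions are bounded, so $b[t]=O(1/N)$.

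In any product of $h$ consecutive matrices $\Pi[t]$, all entries of the hub's column are at least $p=(1-\theta)\theta^h$. Over $h$ steps, the spread of $X$ is thus multiplied by at most $1-p$ and increased by $O(1/N)$. It therefore remains $O(1/N)$. Consequently all increments are $O(1/N)$, and $F+W_k=N\mu_kf(0)+O(1)$.

Consider the Markov chain that starts at the hub at time $t+T$ and runs backward, using $\Pi[s]$ to pass from time $s+1$ to time $s$. Let $\nu$ be the expected number of $s\in[t,t+T)$ such that the hub updates at $s$ and the chain is at the hub at time $s+1$. Iterating the recursion gives

$$y_k[t+T]-y_k[t]=\frac{1-\theta}{N\mu_kf(0)}\Big(\nu R_k(y[t])+O(1+T^2/N)\Big).$$

Let $T$ be a multiple of $2h$. In each block of $2h$ backward steps, the chain is at the hub after $h$ steps with probability at least $p$. It then stays there until it meets an update of the hub. Hence $pT/(2h)\le\nu\le T$.

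If $h=1$, the probability $\pi$ of being at the hub evolves by $\pi\mapsto(2\theta-1)\pi+1-\theta+O(1/N)$, so $\nu=T/2+O(1+T/N)$. With $\omega=(1-\theta)T/(2Nf(0))$ we obtain

$$y_k[t+T]-y_k[t]=\frac{\omega}{\mu_k}\Big(\alpha_kR_k(y[t])+O(1/T+T/N)\Big),\tag{10}$$

where $\alpha_k\in[\alpha_*,2]$, and $\alpha_k=1$ if $h=1$.

*Part II: Invariance.* Choose $T$, and then $N$, so large that the error term in (10) is below $\min\{\alpha_*\gamma/2,\,K\varepsilon/2\}$, that each $e_k$ changes by less than $\gamma$ in $T$ steps, and that $\tau=\omega K/\mu_1<\varepsilon$.

Suppose all $|e_k|<1$ at time $t$. If $|e_k|<1-\gamma$, then $|e_k|<1$ at time $t+T$. Otherwise, by (8) and (10), $y_k$ moves toward its center by at least $\omega\alpha_*\gamma/(2\mu_k)$. The center is fixed if $k\le m$, and moves by at most $3\omega\Lambda G/\mu_{k-1}$ if $k>m$. By (9), $|e_k|$ decreases.

Thus $y$ lies in $\mathcal T$ at all multiples of $T$. There $|R_i/K-V_i|<\varepsilon/4$ for the ports, and (10) gives (2). ∎

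### D. Proof of Theorem 4

By Lemma 5, it suffices to verify (A1) and (A2).

*Case (i).* Choose $d>0$ with $\beta=g'(d)>0$, and put $c=L/2$. Let $\mathcal M$ be the set of linear fields that are limits, as $L\to\infty$, of the Jacobians at $c\mathbf 1$ of $C^1$ fields that vanish at $c\mathbf 1$ and are realizable near it, one field for each large $L$. By Lemma 2, $\mathcal M$ is closed under nonnegative combinations and under elimination of a port with negative diagonal coefficient. By Lemma 3, it contains the link and the field $-\xi_1$.

Take three ports near $(c,c,c+d)$, with deviations $\xi_1,\xi_2,z$. Join the first and third by a link, and the second and third by a distrust edge field multiplied by $1/L$. The three forces at the base point are bounded as $L\to\infty$. They can be cancelled by the anchors $L-x$ and $-x$ with coefficients $O(1/L)$. The Jacobian then tends to that of

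$$\big(z-\xi_1,\ \ -\beta(z-\xi_2),\ \ \xi_1-z-\beta(z-\xi_2)\big).$$

Eliminating $z$ leaves $\frac{\beta}{1+\beta}(\xi_2-\xi_1)(1,1)$. Exchanging the ports, we get

$$\pm(\xi_1-\xi_2)(1,1)\in\mathcal M.\tag{11}$$

This is the point where reciprocity is lost. The strength of distrust responds to the difference of two opinions, while its force pushes both in the same direction.

Adding the link to $(\xi_1-\xi_2)(1,1)$ shows that $(0,\xi_1-\xi_2)\in\mathcal M$. Adding $(0,-\xi_2)$ instead and eliminating $\xi_2=\xi_1/2$ shows that $+\xi_1\in\mathcal M$. Hence $\mathcal M$ contains the following field on ports $(y,u,v)$:

$$\big(0,\ 4(y-u)+(v-u)+4u,\ (v-u)-v\big)=(0,\ 4y+v-u,\ -u).$$

Eliminating $u$ gives $(0,-4y-v)$. So (A1) holds for all large $L$.

For (A2), let $L>2d$ and fix one end of a distrust edge at $b$ near $c+d$. The other end $z$ feels $-g(t)(2b-t)$, where $t=b-z$. Suppose this were affine in $t$ near $d$ for two different values of $b$. By subtraction $g$ would be affine near $d$, with slope $\beta\neq0$. The force would then have degree two, a contradiction. Since both values of $b$ may be taken arbitrarily close to $c+d$, (A2) follows.

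*Case (ii).* Choose $c\in(0,L)$ with $g'(2c)>0$. Fixing one end of a distrust edge at $b$ near $-c$ gives the force $-g(t)(t+2b)$, where $t=z-b$. Condition (A2) follows as in case (i).

Call a $C^1$ function $H$ *computable* on an open set $\Omega$ if $(0,\dots,0,H(x)-z)$ is realizable on $\Omega\times\mathbb R$. By Lemma 3, coordinates, their negatives and constants in $[-L,L]$ are computable. By Lemma 2, so are convex combinations and compositions of computable functions.

Let a port $u$ distrust, one-way, a port carrying the computable value $-(1-\delta)u-\delta y$. Eliminate the latter port, divide by $\delta$, and let $\delta\to0$. This realizes the force $g(2|u|)(y-u)$ on $u$, with no force on $y$. For fixed $x\in(0,L)$ we can therefore exert on $u$ alone the force

$$g(2|u|)(y_+-u)+g(2x)(y_--u).$$

It vanishes at $(y_+,y_-,u)=(x+\eta,x-\eta,x)$. Its $u$-derivative there is $-2g(2x)(1-\beta\eta)$, where now $\beta=g'(2x)/g(2x)$. For small $\eta>0$, add an output port feeling $u-z$ and eliminate $u$. The local zero $u=Z(y_+,y_-)$ is then computable, and at the base point

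$$\frac{\partial Z}{\partial y_+}=\frac{\partial Z}{\partial y_-}=\frac1{2(1-\beta\eta)}.\tag{12}$$

For $|x|<L$, define the largest attainable gain

$$\kappa(x)=\sup\{H'(c):H\text{ is computable near }c,\ H(c)=x\}.$$

Mixing the identity with a constant shows that $\kappa>0$, and convex combinations show that $\kappa$ is concave. Suppose that $\kappa(-c)<\infty$. Then $\kappa$ is finite on $(-L,L)$ and differentiable outside a countable set. Choose a point of differentiability $x\in(0,L)$ with $g'(2x)>0$. By (12),

$$(1-\beta\eta)\,\kappa(x)\ge\frac{\kappa(x+\eta)+\kappa(x-\eta)}2=\kappa(x)+o(\eta),$$

which is impossible because $\beta\kappa(x)>0$.

Thus $\kappa(-c)=\infty$. Mixing with the constant $-c$ gives a computable $H$ with $H(c)=-c$ and $H'(c)=4$. The field $(0,-H(y)-z)$ satisfies (A1).

*Case (iii).* The function $\varphi'$ takes a negative value in $(0,L)$. Let $s$ be the first positive point at which it takes that value. Then $\varphi$ is affine on no neighborhood of $s$. Put $c=0$. By Lemma 3 the forces $\varphi(\pm s-z)$ are realizable, which gives (A2). The field

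$$\Big(0,\ 4(-y-z)+\frac{3}{2|\varphi'(s)|}\big[\varphi(s-z)+\varphi(-s-z)\big]\Big)$$

is realizable, vanishes at the origin and has Jacobian $A$ there. This gives (A1). ∎

*Remark 2.* The networks constructed contain very little distrust. Each follower takes part in at most one distrust relation, and nobody distrusts the leader.

### E. Consequences

**Corollary 1.** *Suppose that a class is universal at $L$.*

*(a) For each $h$, it contains a network with a nonempty open set of initial opinions from which, under every $h$-schedule, the increments do not tend to zero.*

*(b) It contains a network whose synchronous dynamics is chaotic in the following sense. For every sequence of signs $s_1,s_2,\dots$, there is an initial state from which $(x_1,x_2)$ revolves around $(c,c)$ forever, and $s_j(x_3-c)\ge r/10$ at the first sampling time after the $j$th revolution, for all $j$.*

*Proof.* Identify $I$ affinely with $[-2,2]$.

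(a) Take $V(\xi)=\frac4{\alpha_*}(1-|\xi|^2)\xi+(-\xi_2,\xi_1)$. This field points inward and vanishes only at the origin. For $|\xi|\le1/2$ and $\alpha_1,\alpha_2\in[\alpha_*,2]$, we have $\sum_i\alpha_i\xi_iV_i(\xi)\ge2|\xi|^2$. For small $\varepsilon$, (2) therefore preserves the condition $|\xi^k|>1/4$. On that region, (2) bounds $\|\xi^{k+1}-\xi^k\|$ below by a positive constant.

(b) We use Branicky's two-phase construction [22]. With coordinates $(p_1,p_2,u,v)$ and $p_2^\pm=\max(\pm p_2,0)$, take the inward field

$$\begin{aligned}
\dot p&=(1-|p|^2)p+(-p_2,p_1),\\
\dot u&=2p_2^-(v-u)-\eta u,\\
\dot v&=2p_2^+(\cos4\pi u-v)-\eta v,
\end{aligned}$$

where $\eta>0$. At $\eta=0$, one revolution from $p=(1,0)$ replaces $u$ by a value within $7e^{-4}<1/4$ of $\cos4\pi u$.

Start the network at $\iota(1,0,u_0,0)$ with $|u_0|\le1$, and interpolate the samples linearly. For small $\eta$ and $\varepsilon$, $p$ stays near the attracting unit circle and its angle increases at a rate near one. The value $u_j$ of $u$ at angle $2\pi j$ is therefore continuous in $u_0$. Gronwall's inequality over one revolution gives $|u_{j+1}-\cos4\pi u_j|<1/2$.

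Put $I_\pm=\pm[1/4,1/2]$. If $u_j$ maps a compact interval of initial values onto $I_+$ or $I_-$, then $u_{j+1}$ takes values above $1/2$ and below $-1/2$ on it. So $u_{j+1}$ maps a compact subinterval onto $I_{s_{j+1}}$. A common point of these nested intervals has $s_ju_j\ge1/4$ for all $j$. In the original scale this margin is $r/8$, which exceeds $r/10$ by more than one sampling increment when $\varepsilon$ is small. ∎

Theorems 1, 2 and 4, together with Corollary 1(a), give the classification.

**Corollary 2.** *Under Assumption 1, the following hold.*

*(a) Let $\theta\ge1/2$. All trajectories of all networks converge if and only if $g$ is constant and $d\,f(d)$ is nondecreasing.*

*(b) The increments tend to zero along all trajectories of all reciprocal networks if and only if $g$ is constant. For real analytic $f$, the same condition characterizes convergence.*

*If the condition in (a) or (b) fails, the corresponding class is universal at every sufficiently large $L$.*

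## VI. Examples

### A. A leader and two rivals

Let two followers trust the leader and distrust each other. Take $L=10$, $\theta=1/2$, $f\equiv1$, and any bounded $g$ satisfying Assumption 1 with

$$g(1)=\tfrac1{13},\qquad g(2)=1,\qquad g(3)=\tfrac85 .$$

The followers update alternately, starting with follower 1. Each moves halfway toward $(10-gy)/(1+g)$, where $y$ is the rival's opinion. From $(x_1,x_2)=(3,4)$, the successive targets are $9$, $2$ and $2$, so

$$(3,4)\to(6,4)\to(6,3)\to(4,3).$$

This is the initial situation with the followers exchanged. The trajectory has period six, although the hypotheses of [8, Theorem 2] hold.

### B. The laws of the jury simulation

The "12 Angry Men" simulation in [8] uses $L=1$, $\theta=1/2$, $f(d)=1-0.1d$ and $g(d)=0.06+0.02d$ on $[0,2]$. Extend these laws in any way that satisfies Assumption 1, and use rule (1).

On $[0,2]$ we have $\varphi'\ge0.6$, and also $f(0)<2f(2)$ and $2L\lambda=0.04<g(0)$. By Theorem 3, every reciprocal network converges from $[-1,1]^n$. By Theorem 4(ii), directed networks with the same laws, leader opinion and self-confidence are universal, and some of them are chaotic.

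## VII. Conclusion

For the Altafini-type rule with common $C^1$ laws, this paper has identified the laws under which a leader's followers always settle: in the sense of convergence on general networks with $\theta\ge1/2$, and in the sense of vanishing increments on reciprocal networks. All other laws are universal at large leader opinions. A convergence theorem that allows opinion-dependent distrust must therefore restrict the graph beyond rootedness and reciprocity, or restrict the opinions.

The universal networks are very large, and no bound on their size is given. Other open questions are the criterion for general networks when $\theta<1/2$, convergence to a single point in Theorem 2 without analyticity, and the exact set of leader opinions at which reciprocal networks are universal.
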